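# Who Pays for Confidence? Choices, Not Transitions, in Statistical Model Checking of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based statistical model checking (SMC) bounds the value of an unknown Markov decision process (MDP) by estimating each transition probability and solving the resulting interval MDP. Existing algorithms divide the permitted error probability among all estimates, so that all of them are likely to be correct at once. Each estimate therefore gets worse as the model grows.

We show that probabilistic branching requires no such division. Bring the MDP into two-successor form and use Clopper–Pearson limits of level $\alpha\le 0.01$ everywhere. For all sample sizes, the upper bound on the value is then wrong with probability at most $6\alpha$, however large the model is. The lower bound is wrong with probability at most $6D\alpha$, where $D=1+\sum_s(|A(s)|-1)$ counts the nondeterministic choices. If all competing actions are probabilistic, the worst-case large-sample error of the lower bound is exactly $1-(1-\alpha)^D$. For every topology and every allocation of levels, we determine its worst-case error up to a logarithmic adjustment of the levels.

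## 1 Introduction

*Markov decision processes* describe systems in which chance and choice alternate: a strategy selects an action, and the action draws the next state at random. Verification asks for the *value* of such a system, for instance the largest achievable probability of reaching a goal.

**Unknown probabilities.** Often the graph of the system is known, while its probabilities can only be sampled. The aim is then an interval that contains the value with probability at least $1-\delta$. Model-based SMC computes a confidence interval for each transition and returns the smallest and largest value compatible with these intervals [1, 2, 14].

**The confidence budget.** These algorithms are proved sound by showing that all intervals are simultaneously correct, which requires sharing the budget $\delta$ among them. Meggendorfer, Weininger and Wienhöft [14] studied how to spend it well. They recommend the Clopper–Pearson interval, replace the union bound by a product, and remove estimates that the structure of the model makes unnecessary. Later work shares the budget among parametric expressions [17] or among anytime-valid confidence regions [10]. In each case, every estimated quantity is charged. We ask how much of this charge is needed when only the value has to be correct.

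**Chance and choice.** Consider many fair coins, each leading to the goal or to a sink. If a strategy *chooses* the coin, one overestimated coin spoils the lower bound, so the budget must be divided. If *chance* selects the coin, one expects the slack in the correct intervals to make up for the few incorrect ones.

In a general MDP, this intuition meets two obstacles. The value is nonlinear, so an incorrect estimate also changes the influence of the other estimates. Moreover, there are exponentially many strategies, and each weights the errors differently.

**Our contribution** is to determine which allocations of the budget are sound.

*Firstly*, we strengthen the coverage guarantee of the Clopper–Pearson interval. We bound how far it misses, relative to the slack that it usually has (Sec. 3).

*Secondly*, we prove that this guarantee survives composition in any MDP (Sec. 4). Upper bounds need no division of the budget, and neither do lower bounds for Markov chains or for a fixed strategy. Lower bounds on the optimum are charged for at most $D$ estimates, which a bipartite matching identifies. These results hold at every sample size, allow cycles, and involve no horizon, mixing time or minimum probability.

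*Thirdly*, we show that the remaining charge is necessary (Sec. 5). We characterise the worst-case error for every topology up to a logarithmic adjustment, and find its exact large-sample value for a broad class.

**Relevance.** The interval method and the solver stay as they are, and only the levels change. For Markov chains and for upper bounds, this removes the logarithm of the model size from the squared width of every transition interval. As an illustration, take $\delta=0.1$ and a chain with $10^4$ unknown probabilities. The relevant normal quantile falls from $4.42$ to $2.39$, which asymptotically saves a factor of $3.4$ in samples. Our results are theoretical, and we report no experiments.

## 2 Preliminaries

### 2.1 Markov Decision Processes

An MDP has finite sets $S$ of non-terminal and $T$ of terminal states, an initial state $\hat s\in S$, and a non-empty finite set of actions $A(s)$ for each $s\in S$. Let $X$ be the set of state-action pairs. Each $c\in X$ has a successor distribution $P(c)$. The supports of these distributions form the *topology*, which is known. Known real rewards $r$ are attached to pairs and to terminal states.

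A *strategy* $\pi$ selects one action per state. Throughout, $Q$ denotes a transition function with the given topology. We write $d_Q^\pi(c)$ for the expected number of uses of $c$, and $V_Q^\pi$ for the expected total reward, both from $\hat s$. The *value* is $V=\max_\pi V_P^\pi$. Reachability is the case of reward 1 at the goal and 0 elsewhere.

We assume the following normal form.

1. All states are reachable, and every strategy terminates almost surely.
2. Every pair has at most two successors.

For reachability, (1) is obtained by removing unreachable states and collapsing end components, which needs only the topology [9]. For (2), replace each larger distribution by a binary tree of auxiliary states with one action each. This preserves values, and each sampled successor determines a path in the tree [18].

A pair with two successors is a *coin*. We write $C\neq\emptyset$ for the set of coins and put
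$$D=1+\sum_{s\in S}(|A(s)|-1).$$
Thus $D=1$ for Markov chains, and step (2) does not change $D$.

### 2.2 Statistical Guarantees and Statistical Model Checking

Let $F_k(u)=\Pr[\mathrm{Bin}(n,u)\le k]$. For $k$ successes in $n$ trials, the *Clopper–Pearson limits* [5] of one-sided level $\alpha$ are given by
$$F_k(U_k)=\alpha\quad(k<n),\qquad U_n=1,\qquad L_k=1-U_{n-k}.$$
Both increase with $k$. The resulting constraint on a coin does not depend on which successor counts as success.

Each coin $c$ has a level $\alpha_c\in(0,1/100]$ and is tossed $n_c\ge1$ times, with all tosses independent. The *quotas* $n_c$ are arbitrary but fixed in advance. Sec. 6 covers simulation runs and adaptive sampling.

Call $Q$ *admissible* if every coin's probability lies in its interval. The algorithm returns
$$\underline V=\inf_{Q\text{ admissible}}\max_\pi V_Q^\pi,\qquad \overline V=\sup_{Q\text{ admissible}}\max_\pi V_Q^\pi .$$
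These are the usual bounds of an interval MDP [7, 9]. Our proofs also apply with the infimum and maximum exchanged.

> **Problem Statement: Sound Budget Allocation**
>
> **Input:** A topology and levels $\boldsymbol\alpha=(\alpha_c)_{c\in C}$.
>
> **Output:** The worst-case probabilities of $\underline V>V$ and of $\overline V<V$, over all transition probabilities, rewards and quotas.

We write $\mathrm{Err}(\boldsymbol\alpha)$ for the first of these. Its large-sample version is
$$\mathrm{Err}_\infty(\boldsymbol\alpha)=\sup_{P,r}\ \limsup_{\min_c n_c\to\infty}\Pr[\underline V>V]\ \le\ \mathrm{Err}(\boldsymbol\alpha).$$

**State of the art.** The known arguments bound each error probability by $\sum_{c\in C}\alpha_c$ or, using independence, by $1-\prod_{c\in C}(1-\alpha_c)$. See [14, Sec. 4.1] and [10, Thm. 5].

## 3 Estimating a Coin with a Buffer

Coverage says that $U_K$ rarely falls below the true probability $p$. To let correct estimates compensate for incorrect ones, we need more. The limit should usually exceed some $p'>p$, and its expected shortfall should be small compared with the buffer between $p$ and $p'$. The appropriate scale turns out to be the reciprocal one. We prove in App. A:

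**Lemma 1.** *Let $0<\alpha\le1/100$, $n\ge1$, $p\in(0,1)$ and $K\sim\mathrm{Bin}(n,p)$. There is $p'\in(p,1)$ such that the loss*
$$\ell(k)=\frac{(1/U_k-1/p')_+}{1/p-1/p'}$$
*satisfies $\mathbb E[\ell(K)]\le6\alpha$.*

The loss is non-increasing in $k$ and exceeds 1 whenever $U_k<p$. In the terminology of [16], the lemma bounds a buffered failure probability. The point $p'$ depends on the unknown $p$, but it occurs only in the analysis.

## 4 Sharing the Budget

### 4.1 The Share of a Coin

Given weights $w\in\mathbb R_{\ge0}^C$, define the *share* of a coin by
$$\mathrm{sh}_c^\pi(Q,w)=\frac{w_c\,d_Q^\pi(c)}{\sum_{b\in C}w_b\,d_Q^\pi(b)},\qquad \mathrm{sh}_c(Q,w)=\max_\pi \mathrm{sh}_c^\pi(Q,w),$$
where $0/0=0$. In a Markov chain, the shares sum to at most 1. In an MDP, different strategies can give large shares to different coins.

**Definition 1.** The *load* of an allocation is
$$\Lambda(\boldsymbol\alpha)=\sup_{Q,w}\sum_{c\in C}\alpha_c\,\mathrm{sh}_c(Q,w).$$

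The load depends only on the topology and the levels. The next lemma controls how an estimate affects its own influence.

**Lemma 2.** *Let $q$ be the probability of one successor of a coin $c$, and let $w_c=\beta q$ for a constant $\beta\ge0$. If all other probabilities and weights are fixed, then $\mathrm{sh}_c(Q,w)$ is non-decreasing in $q\in(0,1)$.*

*Proof.* It suffices to treat one strategy $\pi$. If $\beta=0$, or if $\pi$ never uses $c$, the share is identically zero.

Otherwise, restart the chain in $\hat s$ whenever it terminates. The restarted chain is irreducible on the states that $\pi$ reaches, and $d_Q^\pi$ is an invariant measure for it. Hence, for $b\ne c$, the ratio $d_Q^\pi(b)/d_Q^\pi(c)$ is the expected number of uses of $b$ between consecutive uses of $c$. Conditioning on the outcome of $c$, this ratio equals $qa_b+(1-q)a_b'$, with $a_b,a_b'\ge0$ independent of $q$. Therefore
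$$\frac1{\mathrm{sh}_c^\pi(Q,w)}=1+\frac1\beta\sum_{b\neq c}w_b\Big(a_b+\frac{1-q}{q}\,a_b'\Big),$$
which is non-increasing in $q$. ∎

### 4.2 Soundness

**Theorem 1.** *For every MDP in normal form, all rewards and all quotas,*
$$\Pr[\underline V>V]\le6\,\Lambda(\boldsymbol\alpha)\qquad\text{and}\qquad\Pr[\overline V<V]\le6\max_{c\in C}\alpha_c .$$

*Proof.* Let $v$ be the optimal value function under $P$, with $v=r$ on $T$. At each coin, let success mean the successor with the smaller value of $v$, breaking ties arbitrarily. Let $p_c$ and $q_c$ be its probabilities under $P$ and $Q$, and let $\Delta_c\ge0$ be the difference of the two successor values. Telescoping along a run, and then using the Bellman inequalities for $v$, gives
$$V_Q^\pi-V=\sum_{c=(s,a)\in X}d_Q^\pi(c)\big(r(c)+Q(c)\cdot v-v(s)\big)\ \le\ \sum_{c\in C}d_Q^\pi(c)\,\Delta_c\,(p_c-q_c).\tag{1}$$

*An admissible witness.* Let $K_c$ be the number of successes of $c$. Take $p_c'$ and the loss $\ell_c=\ell_c(K_c)$ from Lemma 1. Let $q_c$ be the point of the interval of $c$ that is nearest to $p_c'$. Then $q_c\in(0,1)$, it is a non-decreasing function of $K_c$, and the resulting $Q$ is admissible.

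Since $q_c\ge\min(U_{K_c},p_c')$,
$$p_c-q_c=p_cq_c\Big[\Big(\frac1{q_c}-\frac1{p_c'}\Big)-\Big(\frac1{p_c}-\frac1{p_c'}\Big)\Big]\le q_c\Big(1-\frac{p_c}{p_c'}\Big)(\ell_c-1).$$
Put $w_c=\Delta_c(1-p_c/p_c')\,q_c$. By (1), every strategy satisfies
$$V_Q^\pi-V\le\sum_c w_c\,d_Q^\pi(c)\,(\ell_c-1).$$
If $\underline V>V$, the left side is positive for some $\pi$. Dividing by $\sum_c w_cd_Q^\pi(c)$, which must then be positive, yields
$$\sum_c\mathrm{sh}_c(Q,w)\,\ell_c>1.\tag{2}$$

*Shares and losses are negatively correlated.* Condition on all counts except $K_c$. By Lemma 2, $\mathrm{sh}_c(Q,w)$ is non-decreasing in $K_c$, whereas $\ell_c$ is non-increasing. Chebyshev's association inequality and Lemma 1 give
$$\mathbb E[\mathrm{sh}_c(Q,w)\,\ell_c]\le6\alpha_c\,\mathbb E[\mathrm{sh}_c(Q,w)].$$
By Markov's inequality, (2) has probability at most $6\,\mathbb E\big[\sum_c\alpha_c\,\mathrm{sh}_c(Q,w)\big]\le6\Lambda(\boldsymbol\alpha)$.

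*The upper bound.* Fix a strategy $\pi^*$ that is optimal under $P$. If $\overline V<V$, then the supremum of $V_Q^{\pi^*}$ over admissible $Q$ is below $V_P^{\pi^*}$. Apply the first claim to the reachable part of the chain induced by $\pi^*$, with rewards $-r$. Its shares sum to at most 1, so its load is at most $\max_c\alpha_c$. ∎

### 4.3 Using Information About the Model

The load has an upper bound that is easy to compute. An *assignment* is an injective map $\mu:S\to X\cup\{\star\}$ such that each $\mu(s)$ is one of the following:

- a pair belonging to $s$;
- a pair having $s$ as a successor;
- the symbol $\star$, if $s=\hat s$.

Every strategy gives an assignment. For $\mathbf a\in\mathbb R^C_{\ge0}$, put
$$M(\mathbf a)=\max_\mu\sum_{c\in C\setminus\mu(S)}a_c .$$
Thus $M(\boldsymbol\alpha)$ is the union bound minus the cost of a cheapest bipartite matching, and it is computable in polynomial time. An assignment leaves exactly $|X|+1-|S|=D$ elements unassigned, so at most $D$ coins are charged. We prove in App. B:

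**Proposition 1.** $\ \Lambda(\boldsymbol\alpha)\le M(\boldsymbol\alpha)\le D\max_c\alpha_c$.

**Corollary 1.** *Let $\delta\le0.12$. Compute $\overline V$ with level $\delta/12$ at every coin, and $\underline V$ with level $\delta/(12D)$ at every coin. Then $\underline V\le V\le\overline V$ with probability at least $1-\delta$.*

In a large model, the resulting interval MDP may well exclude the true MDP with probability close to 1. Its bounds on the value are sound nevertheless.

> **Key Takeaway**
>
> Up to a factor of 6, the budget has to be divided only among nondeterministic choices, and only for the lower bound. States with a single action cost nothing.

## 5 Optimality

For large samples, the factor 6 disappears. The product over all coins in the state of the art becomes a product over the unassigned coins. Both theorems of this section are proved in App. C.

**Theorem 2.** *For every topology and allocation,*
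$$\mathrm{Err}_\infty(\boldsymbol\alpha)\le1-\min_\mu\prod_{c\in C\setminus\mu(S)}(1-\alpha_c).$$
*Suppose that all levels equal $\alpha$, and that at every state with several actions all of them are coins. Then*
$$\mathrm{Err}_\infty(\boldsymbol\alpha)=1-(1-\alpha)^D .$$

The equality holds for each topology in this class, whatever its size and cycle structure. Outside the class, $D$ can overestimate the cost, for example when two deterministic actions lead to the same state. The load remains accurate in all cases.

**Theorem 3.** *Let $\tilde\alpha_c=\alpha_c/\ln(1/\alpha_c)$. For every topology and allocation,*
$$\tfrac1{128}\min\{1,\Lambda(\tilde{\boldsymbol\alpha})\}\ \le\ \mathrm{Err}_\infty(\boldsymbol\alpha)\ \le\ \mathrm{Err}(\boldsymbol\alpha)\ \le\ 6\,\Lambda(\boldsymbol\alpha).$$

**Consequences of Theorem 3.** Let $\kappa=\Lambda(1,\dots,1)$, so that $1\le\kappa\le D$, and let $\delta<1/128$. A uniform level $\alpha$ achieves $\mathrm{Err}\le\delta$ if $\alpha\le\delta/(6\kappa)$, and only if $\alpha/\ln(1/\alpha)\le128\,\delta/\kappa$. The best sound level therefore satisfies
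$$\ln(1/\alpha)=\ln(\kappa/\delta)+O(\ln\ln(\kappa/\delta)).$$
Squared interval widths scale with $\ln(1/\alpha)$. So $\kappa$ determines the cost of dividing the budget, to leading order, for every topology.

*Remark 1.* The lower bounds fix the topology and choose probabilities and non-negative rewards. A particular objective may permit larger levels, for instance when graph analysis shows that some actions are never optimal.

## 6 Related Work and Extensions

The closest work on MDPs is [14], together with [10, 17]. The latter two ensure that the true model lies in the learned set. This stronger guarantee allows the objective to be chosen after seeing the data. Ours concerns one objective fixed in advance, as in the problem statement of [14].

Petrik and Russel [15] observed, in a Bayesian setting, that uncertainty sets need not be confidence regions. In reliability theory, the substitution method inserts component limits at an unadjusted level for particular system structures [8]. Theorem 1 provides such a principle, up to the factor 6, for all Markov chains, and quantifies how nondeterminism affects it. Off-policy evaluation offers other estimators and intervals for a fixed strategy with a finite horizon or discounting [6, 20]. We do not claim that interval MDPs are optimal among all statistical procedures.

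Several of our tools have precedents. Maximal shares are sensitivities in the sense of Langberg and Schulman [11], and are related to coverability [19]. Bounding their sum by a dimension, and sampling in proportion to them, are established techniques. Conditioning on all estimates but one and using monotonicity resembles proofs of false discovery rate control [4].

*Sampling access.* Theorem 1 extends to any sampling scheme, including simulation runs. Give each coin an independent infinite tape of outcomes, and generate each sampled successor by reading the next entries along its path in the binary tree. Every scheme then reads prefixes of these tapes.

Use only the first $n_c$ entries of each tape. If $m$ of them are still unread and the others contain $k$ successes, use the interval $[L_k,U_{k+m}]$, computed for $n_c$ trials. It contains the interval for the completed quota. Hence the guarantees hold simultaneously at all times, whether or not the quotas are met. The quotas may be chosen from an independent pilot sample.

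*Why quotas matter.* Some restriction of this kind is necessary. Take $N$ coins in series, each with a lower confidence sequence that converges to the true probability and ever exceeds it with probability $\alpha$. Sample each coin until its bound is too high, or up to a very large horizon. If any coin fails, the product of the bounds is eventually too high, because the slack of the others vanishes. The error tends to $1-(1-\alpha)^N$. Thus our results do not remove the product condition in the fully adaptive setting of [10].

*Certifying a strategy.* Theorem 1 bounds the optimal value. It does not certify a strategy optimised on the same data. A strategy chosen from independent data, however, induces a fixed Markov chain. Level $\delta/12$ then gives a lower bound on its performance, and hence on $V$, with error at most $\delta/2$. Both ends of the interval are then obtained without any dependence of the levels on the model.

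*Games.* Consider a turn-based stochastic game in which all strategy pairs terminate. Fixing one player's optimal strategy leaves an MDP for the other. By Theorem 1, the lower bound errs with probability at most $6D_{\max}\alpha$ and the upper bound with probability at most $6D_{\min}\alpha$, where each $D$ counts only that player's choices.

## 7 Conclusion

The confidence budget of model-based SMC is consumed by nondeterminism, and not by the number of unknown probabilities. We proved this at all sample sizes for Clopper–Pearson intervals, gave a matching formula for sound allocations, and showed that the load characterises the worst-case error on every topology.

Three questions remain open: whether the factor 6 can be replaced by 1 in finite samples, whether the logarithm in Theorem 3 is needed, and whether Theorem 1 holds for coordinate-wise intervals on larger supports without passing to two-successor form.

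## References

1. Ashok, P., Křetínský, J., Weininger, M.: PAC statistical model checking for Markov decision processes and stochastic games. CAV (2019)
2. Badings, T., et al.: Robust control for dynamical systems with non-Gaussian noise via formal abstractions. J. Artif. Intell. Res. 76 (2023)
3. Barthe, F.: On a reverse form of the Brascamp–Lieb inequality. Invent. Math. 134 (1998)
4. Benjamini, Y., Yekutieli, D.: The control of the false discovery rate in multiple testing under dependency. Ann. Statist. 29 (2001)
5. Clopper, C.J., Pearson, E.S.: The use of confidence or fiducial limits illustrated in the case of the binomial. Biometrika 26 (1934)
6. Feng, Y., Tang, Z., Zhang, N., Liu, Q.: Non-asymptotic confidence intervals of off-policy evaluation: primal and dual bounds. arXiv:2103.05741 (2021)
7. Givan, R., Leach, S., Dean, T.: Bounded-parameter Markov decision processes. Artif. Intell. 122 (2000)
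8. Gnedenko, B., Pavlov, I., Ushakov, I.: Statistical Reliability Engineering. Wiley (1999)
9. Haddad, S., Monmege, B.: Interval iteration algorithm for MDPs and IMDPs. Theor. Comput. Sci. 735 (2018)
10. Kueffner, K., Meggendorfer, T., Weininger, M., Wienhöft, P.: Anytime-valid data-driven verification for MDPs. arXiv:2606.25797 (2026)
11. Langberg, M., Schulman, L.J.: Universal ε-approximators for integrals. SODA (2010)
12. Lewis, T., Thompson, J.W.: Dispersive distributions, and the connection between dispersivity and strong unimodality. J. Appl. Probab. 18 (1981)
13. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms 30 (2007)
14. Meggendorfer, T., Weininger, M., Wienhöft, P.: What are the odds? Improving statistical model checking of Markov decision processes. arXiv:2404.05424 (2024)
15. Petrik, M., Russel, R.H.: Beyond confidence regions: tight Bayesian ambiguity sets for robust MDPs. arXiv:1902.07605 (2019)
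16. Rockafellar, R.T., Royset, J.O.: On buffered failure probability in design and optimization of structures. Reliab. Eng. Syst. Saf. 95 (2010)
17. Schnitzer, Y., Abate, A., Parker, D.: Robust parameter learning for uncertain MDPs. arXiv:2605.01339 (2026)
18. Wienhöft, P., Suilen, M., Simão, T.D., Dubslaff, C., Baier, C., Jansen, N.: More for less: safe policy improvement with stronger performance guarantees. IJCAI (2023)
19. Xie, T., Foster, D.J., Bai, Y., Jiang, N., Kakade, S.M.: The role of coverage in online reinforcement learning. ICLR (2023)
20. Yin, M., Wang, Y.-X.: Asymptotically efficient off-policy evaluation for tabular reinforcement learning. arXiv:2001.10742 (2020)

## A Proof of Lemma 1

Put $x=\ln(1/\alpha)\ge\ln100$ and $y(u)=-\ln(1-u)$. For $0\le k<n$, let $Y_k$ be the $(k+1)$-th smallest of $n$ independent standard exponential variables. Write $f_k$ for its density and $G_k$ for its survival function. Then $F_k(u)=G_k(y(u))$.

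The density $f_k(y)\propto(1-e^{-y})^ke^{-(n-k)y}$ is log-concave. So $H_k=-\ln G_k$ is convex, with $H_k(0)=0$. Put $y_k=y(U_k)$, so that $H_k(y_k)=x$, and define
$$h_k=H_k'(y_k)=f_k(y_k)/\alpha .$$

**Step 1: $h_k$ is non-increasing in $k$.** This is the dispersion property of log-concave laws [12], and we include the argument. Let $I(g)=f_k(G_k^{-1}(g))$ for $g\in(0,1]$, with $G_k^{-1}(1)=0$. Its derivative is $-f_k'/f_k$ evaluated at $G_k^{-1}(g)$, so $I$ is concave. Also $f_k\le I\circ G_k$ on the whole real line.

By memorylessness, $Y_{k+1}=Y_k+W$ with $W$ independent of $Y_k$. Jensen's inequality gives
$$f_{k+1}(y)=\mathbb E[f_k(y-W)]\le I\big(\mathbb E[G_k(y-W)]\big)=I(G_{k+1}(y)).$$
At $y=y_{k+1}$, this reads $\alpha h_{k+1}\le I(\alpha)=\alpha h_k$.

**Step 2: if $n\ge2$, then $h_{n-2}\ge28/15$.** Let $J$ count the exponentials exceeding $y_{n-2}$, and let $b_i=\Pr[J=i]$. Then $\Pr[J\ge2]=\alpha$ and $h_{n-2}=2b_2/\alpha$.

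Put $\rho=b_2/b_1$. As $J$ is binomial, $(i+1)b_{i+1}/b_i$ decreases in $i$. Thus $b_1/b_0\ge2\rho$, and $b_{i+1}\le\frac23\rho\,b_i$ for $i\ge2$. From $\alpha\ge b_2/(b_0+b_1+b_2)$ we obtain
$$100\le1+\frac1\rho+\frac1{2\rho^2},$$
so $\rho<1/10$. Hence $\Pr[J\ge3]\le\alpha/15$ and $b_2\ge14\alpha/15$, as required.

**Step 3: the case $p\le U_{n-1}$.** If $p\le U_0$, put $\sigma=\max(h_0,2)$. Otherwise put $\sigma=h_j$, where $j\le n-2$ is the largest index with $U_j<p$. By Steps 1 and 2, $\sigma\ge28/15$. Moreover, for $k<n$ we have $h_k\ge\sigma$ if $U_k<p$, and $h_k\le\sigma$ otherwise.

Let $t_k=-\ln F_k(p)-x$. For $k<n$ this equals $H_k(y(p))-H_k(y_k)$, so convexity gives
$$t_k\ge h_k\,(y(p)-y_k)\ge\sigma\,(y(p)-y_k),\qquad\text{that is,}\qquad\frac{1-U_k}{1-p}\le e^{t_k/\sigma}.\tag{3}$$
Both $H_k(y)/y$ and $y(u)/u$ are non-decreasing. For $U_k<p$, this gives $x+t_k\ge x\,y(p)/y_k\ge xp/U_k$. Thus, for every $k$,
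$$p/U_k\le1+(t_k)_+/x.\tag{4}$$

Choose $p'=p+(1-p)/\sigma$. Then
$$\ell(k)=\frac{(p'-U_k)_+}{p'-p}\cdot\frac p{U_k}=\Big(\sigma\frac{1-U_k}{1-p}-\sigma+1\Big)_+\frac p{U_k}.$$
By (3), (4) and $\ell(n)=0$, we have $\ell(k)\le g(t_k)$ for all $k$, where
$$g(t)=(\sigma e^{t/\sigma}-\sigma+1)_+\,(1+t_+/x).$$

Put $\gamma=\sigma/(\sigma-1)$. The function $g$ is continuous, non-decreasing, and zero for $t\le-\sigma\ln\gamma$. For every real $t$,
$$\Pr[t_K\ge t]=\Pr[F_K(p)\le\alpha e^{-t}]\le\alpha e^{-t}.$$
Integration by parts yields
$$\mathbb E[\ell(K)]\le\alpha\int_{\mathbb R}g'(t)e^{-t}\,dt=\alpha\int_{\mathbb R}g(t)e^{-t}\,dt=\alpha\Big(\gamma^\sigma+\frac{\gamma^2+\gamma+1}{x}\Big).$$
Both terms decrease in $\sigma$. At $\sigma=28/15$ and $x=\ln100$, they are below $4.19$ and $1.70$. Their sum is less than 6.

**Step 4: the case $p>U_{n-1}$.** Here $\Pr[K<n]<\alpha$. Write $b_k(u)=\Pr[\mathrm{Bin}(n,u)=k]$. As $p'\uparrow1$, the expected loss tends to
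$$\sum_{k<n}b_k(p)\frac{p\,(1-U_k)}{(1-p)\,U_k}=\sum_{k<n}\rho_k\,b_{k+1}(p),\qquad\rho_k=\frac{(k+1)(1-U_k)}{(n-k)\,U_k}=\frac{b_k(U_k)}{b_{k+1}(U_k)}.$$
The last expression gives $\rho_{n-1}\le\alpha/(1-\alpha)$.

The limit $U_k$ is the upper $\alpha$-quantile of the log-concave law $\mathrm{Beta}(k+1,n-k)$. A log-concave variable exceeds its mean with probability at least $1/e$ (Grünbaum's inequality, see [13]). Hence $U_k\ge(k+1)/(n+1)$, which is equivalent to $\rho_k\le1$.

The sum is therefore at most $\alpha/(1-\alpha)+\Pr[K<n]<3\alpha$. Any $p'$ sufficiently close to 1 works. ∎

## B Proof of Proposition 1

Fix $Q$ and $w$. Let $E(Q,w)\subseteq\mathbb R^C$ be the span of the vectors $(w_cd_Q^\pi(c))_{c\in C}$ over all strategies. For $B\subseteq C$, let $\mathrm{rk}(B)$ be the dimension of its projection to the coordinates in $B$.

**Lemma 3.** *Suppose $\lambda\in\mathbb R_{\ge0}^C$ satisfies $\sum_{c\in B}\lambda_c\le\mathrm{rk}(B)$ for all $B\subseteq C$. Then $\sum_ca_c\lambda_c\le M(\mathbf a)$ for all $\mathbf a\ge0$.*

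*Proof.* Scan the coins in order of decreasing $a_c$, and keep each coin that increases the rank of those kept. The resulting set $B$ has $\mathrm{rk}(B)=|B|$, and
$$\sum_ca_c\lambda_c=\int_0^\infty\sum_{c:\,a_c>\theta}\lambda_c\,d\theta\le\int_0^\infty\mathrm{rk}(\{c:a_c>\theta\})\,d\theta=\sum_{c\in B}a_c.$$
It remains to find an assignment that avoids $B$.

Define a matrix with rows $S$ and columns $X\cup\{\star\}$ by
$$R(s,c)=\mathbf 1[c\text{ belongs to }s]-Q(c)(s),\qquad R(s,\star)=-\mathbf 1[s=\hat s].$$
Flow conservation says that every vector $(d_Q^\pi,1)$ is in its kernel. The matrix has rank $|S|$, because the columns of any one strategy are invertible by almost-sure termination.

Suppose the columns outside $B$ had smaller rank. Then some non-zero vector in the row space of $R$ would be supported on $B$. This would be a non-trivial linear relation among the numbers $d_Q^\pi(c)$, $c\in B$, valid for all $\pi$. It contradicts $\mathrm{rk}(B)=|B|$.

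So some $|S|\times|S|$ minor avoiding $B$ is non-zero. Any non-zero term in its permutation expansion is an assignment that avoids $B$. ∎

We now verify the hypothesis for $\lambda_c=\mathrm{sh}_c(Q,w)$, using an Auerbach basis. Fix $B$ and put $m=\mathrm{rk}(B)$. If $m=0$, all shares in $B$ vanish. Otherwise, choose $x_1,\dots,x_m$ in the $\ell^1$ unit ball of the projected space so that the absolute value of their determinant is maximal. By Cramer's rule, every vector of that ball is a combination of the $x_i$ with coefficients in $[-1,1]$.

Restricting the denominator of a share to $B$ can only increase the share. Hence $\mathrm{sh}_c(Q,w)\le\sum_i|x_i(c)|$ for $c\in B$, and summing over $B$ gives at most $m$. Lemma 3 now yields $\Lambda(\boldsymbol\alpha)\le M(\boldsymbol\alpha)$. The second inequality holds because at most $D$ coins are unassigned. ∎

## C Proofs for Section 5

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $z_c=\Phi^{-1}(1-\alpha_c)$, so that $5.4<z_c^2\le2\ln(1/\alpha_c)$. Let $(Z_c)_{c\in C}$ be independent standard normal variables.

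We write $U_c$ for the upper limit of coin $c$ and use its standard asymptotics. For fixed $P$ and $\min_cn_c\to\infty$, all intervals shrink to the true probabilities in probability, and jointly
$$\frac{p_c-U_c}{\sqrt{p_c(1-p_c)/n_c}}\ \Longrightarrow\ Z_c-z_c.\tag{5}$$

### C.1 The Upper Bound in Theorem 2

We use the geometric form of Barthe's inequality [3]. Let $u_c$ be unit vectors in a Euclidean space $E$, and let $\lambda_c>0$ satisfy $\sum_c\lambda_cu_cu_c^{\top}=\mathrm{Id}_E$. Suppose non-negative integrable functions $f$ on $E$ and $f_c$ on $\mathbb R$ satisfy
$$f\Big(\sum_c\lambda_c\theta_cu_c\Big)\ge\prod_cf_c(\theta_c)^{\lambda_c}\qquad\text{for all }\theta.$$
Then $\int_Ef\ge\prod_c(\int f_c)^{\lambda_c}$.

**Lemma 4.** *Let $\Pi$ be the orthogonal projection onto a subspace $E\subseteq\mathbb R^C$, let $\lambda_c=\Pi_{cc}$, and let $\zeta\in\mathbb R_{\ge0}^C$. Then*
$$\Pr\big[\,x\cdot(Z-\zeta)\le0\ \text{ for all }x\in E\cap\mathbb R_{\ge0}^C\,\big]\ge\prod_c\Phi(\zeta_c)^{\lambda_c}.$$

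*Proof.* Assume $E\ne\{0\}$. Discard the coordinates with $\lambda_c=0$, which vanish on $E$. The unit vectors $u_c=\Pi e_c/\sqrt{\lambda_c}$ satisfy Barthe's condition, and $\sum_c\lambda_c=\dim E$. Put
$$\Gamma=\Big\{\sum_c\lambda_c\theta_cu_c:\ \theta_c\le\zeta_c\text{ for all }c\Big\}.$$
Let $f$ be the standard normal density on $E$ restricted to $\Gamma$, and let $f_c=\varphi\,\mathbf 1_{(-\infty,\zeta_c]}$. Since $\Pi$ is a contraction, $\|\sum_c\lambda_c\theta_cu_c\|^2\le\sum_c\lambda_c\theta_c^2$. So Barthe's inequality applies and gives $\Pr[\Pi Z\in\Gamma]\ge\prod_c\Phi(\zeta_c)^{\lambda_c}$.

If $\Pi Z\in\Gamma$, then every non-negative $x\in E$ satisfies
$$x\cdot Z=x\cdot\Pi Z=\sum_c\sqrt{\lambda_c}\,\theta_cx_c\le x\cdot\zeta,$$
because $\lambda_c\le1$ and $\zeta_c\ge0$. ∎

Now fix $P$, $r$, a sequence of quotas with $\min_c n_c\to\infty$, and $0<\varepsilon<2$. By Skorokhod's representation, assume that (5) holds almost surely. Use the notation of (1), set $q_c=U_c$, and put $\tau_c=\Delta_c\sqrt{p_c(1-p_c)/n_c}$.

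Eventually $Q$ is admissible. The quantities $d_Q^\pi(c)$ and $d_P^\pi(c)$ vanish together, and otherwise their ratio tends to 1. By (1), with probability tending to 1,
$$V_Q^\pi-V\le\sum_c\tau_c\,d_P^\pi(c)\,(Z_c-z_c+\varepsilon)\qquad\text{for all }\pi.$$

Apply Lemma 4 to $E(P,\tau)$ with $\zeta_c=z_c-\varepsilon$. The principal submatrix of $\Pi$ on any set $B$ has rank $\mathrm{rk}(B)$ and eigenvalues in $[0,1]$. Hence $\sum_{c\in B}\lambda_c\le\mathrm{rk}(B)$. Lemma 3, with $a_c=-\ln\Phi(z_c-\varepsilon)$, gives
$$\limsup\Pr[\underline V>V]\le1-e^{-M(\mathbf a)}.$$
Letting $\varepsilon\to0$ proves the first claim. For equal levels, the bound is at most $1-(1-\alpha)^D$. ∎

### C.2 Instances in Which All Strategies Are Tied

**Lemma 5.** *For every $P$ with the given topology and every $\tau\in\mathbb R_{\ge0}^C$,*
$$\mathrm{Err}_\infty(\boldsymbol\alpha)\ge\Pr\Big[\max_\pi\sum_c\tau_c\,d_P^\pi(c)\,(Z_c-z_c)>0\Big].$$

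*Proof.* Start from the maximal expected number of steps until termination, as a function on $S\cup T$. Add numbers in $[0,1/2]$ to obtain an injective function $v$. Define $r=v$ on $T$, and $r(c)=v(s)-P(c)\cdot v$ for $c=(s,a)$. These rewards are non-negative, and every strategy has value function $v$. Consequently (1) is an equality, and all $\Delta_c$ are positive.

Set $n_c=\lceil m\Delta_c^2p_c(1-p_c)/\tau_c^2\rceil$ if $\tau_c>0$, and $n_c=m^2$ otherwise. As $m\to\infty$, (5) gives, jointly,
$$\sqrt m\,\Delta_c(p_c-U_c)\Longrightarrow\tau_c(Z_c-z_c).$$
Every admissible $Q$ has $q_c\le U_c$. Also $d_Q^\pi\to d_P^\pi$ in probability, uniformly over admissible $Q$. Hence
$$\sqrt m\,(\underline V-V)\ \ge\ \sqrt m\,\Big(\max_\pi\inf_QV_Q^\pi-V\Big)\ \ge\ \max_\pi\sum_cd_P^\pi(c)\sqrt m\,\Delta_c(p_c-U_c)-o_{\Pr}(1).$$
The portmanteau theorem for the open set $(0,\infty)$ completes the proof. ∎

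### C.3 The Lower Bound in Theorem 2

Fix any $P$ and a strategy $\pi_1$, and call its actions *default* actions. This strategy uses some coin $c_1$. Indeed, if there is a state with several actions, then $\pi_1$ reaches such a state, where it must use a coin. Otherwise it uses every pair.

There are $D-1$ non-default pairs, and all are coins by assumption. Define the *depth* of a state as the least number of non-default actions on a path to it from $\hat s$. List the non-default pairs as $c_2,\dots,c_D$ by non-decreasing depth of their states.

For $c_i=(s,a)$ with $i\ge2$, choose a simple path to $s$ that attains its depth. Let $\pi_i$ follow this path, play $a$ in $s$, and play default actions elsewhere. The non-default actions on the path belong to states of smaller depth than $s$. So, for every $i\ge1$, the strategy $\pi_i$ uses $c_i$ and uses no $c_j$ with $j>i$.

Put $\tau_{c_i}=\xi^i$ for a parameter $\xi>1$, and $\tau_c=0$ for all other coins. If $Z_{c_i}>z_{c_i}$, the sum for $\pi_i$ in Lemma 5 is positive for all sufficiently large $\xi$. By Fatou's lemma,
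$$\mathrm{Err}_\infty(\boldsymbol\alpha)\ge\Pr[\exists i:\ Z_{c_i}>z_{c_i}]=1-(1-\alpha)^D.\qquad∎$$

### C.4 Proof of Theorem 3

Only the first inequality remains. Fix any $P$ and $w$, and put $s_c=\mathrm{sh}_c(P,w)$ and $\Lambda_0=\sum_c\tilde\alpha_cs_c$. We show that $\mathrm{Err}_\infty(\boldsymbol\alpha)\ge\min(1,\Lambda_0)/128$. Taking the supremum over $P$ and $w$ then proves the theorem.

Ignore the coins with $s_c=0$. For each other coin, choose a strategy $\pi_c$ attaining $s_c$. Write $d_c=d_P^{\pi_c}$ and put
$$m_c=\sum_bw_bd_c(b)>0,\qquad\tau_c=w_cz_c/s_c .$$
Then $\tau_cd_c(c)=z_cm_c$.

*Selecting coins that hardly interfere.* Include each coin independently in a set $B$ with probability $s_c/(2z_c^2)$. Let
$$W_c=\sum_{b\in B\setminus\{c\}}\tau_b\,d_c(b)\,z_b .$$
This variable is independent of whether $c\in B$, and $\mathbb E[W_c]\le m_c/2$. Put $B'=\{c\in B:W_c\le m_c\}$. By Markov's inequality, $\Pr[c\in B']\ge s_c/(4z_c^2)$. Some outcome therefore satisfies
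$$\sum_{c\in B'}\alpha_c\ge\sum_c\frac{\alpha_cs_c}{4z_c^2}\ge\frac{\Lambda_0}8 .$$
Fix this outcome, and set $\tau$ to zero outside $B'$.

*Each selected coin can cause an error.* For $c\in B'$, consider the independent events
$$\mathcal A_c=\{Z_c>z_c+1/z_c\},\qquad\mathcal G_c=\Big\{\sum_{b\in B'\setminus\{c\}}\tau_bd_c(b)Z_b\ge0\Big\}.$$
On their intersection, $\sum_b\tau_bd_c(b)(Z_b-z_b)>m_c-W_c\ge0$, so the event of Lemma 5 occurs. By symmetry, $\Pr[\mathcal G_c]\ge1/2$.

The normal hazard rate satisfies $\varphi(y)/(1-\Phi(y))\le y+1/y$ for $y>0$. Integrating it over $[z_c,z_c+1/z_c]$ gives
$$\tfrac1{100}\ge\Pr[\mathcal A_c]\ge\alpha_c\,e^{-1-2/z_c^2}\ge\alpha_c/4 .$$

For $B''\subseteq B'$, put $\eta=\sum_{c\in B''}\Pr[\mathcal A_c]$. The events $\mathcal A_c$ are independent, so Bonferroni's inequality gives
$$\Pr\Big[\bigcup_{c\in B''}(\mathcal A_c\cap\mathcal G_c)\Big]\ge\frac\eta2-\frac{\eta^2}2\ge\frac\eta4\qquad\text{whenever }\eta\le\tfrac12 .$$
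If $B''=B'$ has $\eta\le1/2$, use this set, for which $\eta\ge\Lambda_0/32$. Otherwise, some subset has $\eta\in[0.49,0.5]$. In both cases the probability is at least $\min(1,\Lambda_0)/128$, and Lemma 5 concludes the proof. ∎
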